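# A Short Convergence Proof for Inexact Parallel Variable Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved that parallel variable distribution (PVD), with normalized gradient directions and suitably controlled subproblem errors, converges for strongly convex functions with Lipschitz gradient. Under a relative error test the convergence is linear. We obtain both conclusions from one chain of three inequalities, which compares the output of a single processor directly with a gradient step. The subproblems themselves need not be analyzed. The argument also gives weaker conditions on the tolerances, a better rate, and the exact range of the relative tolerance for which convergence is guaranteed. We add a short proof of the companion theorem on sufficient descent.

**Keywords:** parallel optimization, variable distribution, inexact subproblems, strong convexity, linear convergence

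## 1. Introduction

This note concerns the parallel solution of

$$\min_{x\in\Re^n} f(x), \tag{1}$$

with $f:\Re^n\to\Re$ differentiable. The PVD method of Ferris and Mangasarian [1] splits $x$ into blocks $x_1,\ldots,x_p$, one for each processor. Processor $l$ moves block $l$ freely and moves every other block $t$ along a single direction $d_t^i$. As in the theorems of Solodov [5], we assume throughout that

$$\|d_t^i\|=1,\qquad \nabla_t f(x^i)=\|\nabla_t f(x^i)\|\,d_t^i,\qquad t=1,\ldots,p. \tag{2}$$

Thus $d_t^i$ is the normalized block gradient, or any unit vector if that gradient vanishes. At iteration $i$, processor $l$ works on the function

$$\psi_l^i(u,\mu):=f(w),\qquad\text{where } w_l=u,\quad w_t=x_t^i+\mu_t d_t^i\ \ (t\ne l). \tag{3}$$

The inexact method [5, Algorithm 2] is the following.

**Algorithm 1 (inexact PVD).** *Choose $x^0\in\Re^n$. While $\nabla f(x^i)\ne0$, perform two steps.*

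**(•)** ***Parallelization:*** *Each processor $l$ finds $(u,\mu)$ with*

$$\|\nabla\psi_l^i(u,\mu)\|\le\varepsilon_{i,l} \tag{4}$$

*and returns the corresponding point $w$ of (3), denoted by $y^{i,l}$.*

**(•)** ***Synchronization:*** *Select any $x^{i+1}$ with*

$$f(x^{i+1})\le\min_l f(y^{i,l}). \tag{5}$$

Let $f$ be strongly convex with modulus $\theta$, with $L$-Lipschitz gradient and minimizer $\bar x$. The main theorem of [5], Theorem 1 there, has two parts. First, $x^i\to\bar x$ if $\sum_i\max_l\varepsilon_{i,l}^2<\infty$. Second, if $\varepsilon_{i,l}\le\beta\|\nabla_l f(x^i)\|$ with $0\le\beta<\sqrt{\theta/L}$, then

$$\|x^i-\bar x\|\le\left(\frac2\theta\big(f(x^0)-f(\bar x)\big)\right)^{1/2}\left(1-\frac{\theta(\theta-L\beta^2)}{L^2}\right)^{i/2}. \tag{6}$$

The proof in [5], the only one we know of, passes through the optimal values of the subproblems. It shows that $\psi_l^i$ inherits the constants $L$ and $\theta$, converts (4) into near-optimality, and bounds the optimal value by a gradient step for $\psi_l^i$. Convergence then comes from a lemma on almost monotone sequences, and the rate from a separate argument relating gradients, distances and function values.

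Later work offers shorter endings. Polyak's argument [4], in the form given by Karimi, Nutini and Schmidt [2], turns a descent estimate into a linear rate in two lines. Kuruzov, Dorofeev and Gasnikov [3, Lemma 3.1] record it for exact minimization over a subspace containing the gradient. Tappenden, Richtárik and Gondzio [6] handle additive and multiplicative errors in coordinate descent, measured against optimal subproblem values. These arguments start from a descent estimate, an exact solution or a near-optimal one, so they leave the passage from (4) to be done.

Our observation is that near-optimality is more than the theorem needs. It suffices to compare the returned point with one explicit point, $x^i-\nabla f(x^i)/L$, and (4) bounds the slope of $f$ toward that point. The comparison point and the resulting descent estimate already occur in [5]. The device we use, completing the square in the strong convexity inequality, is classical; it is applied to inexact subspace steps in [3, Lemma 3.3]. The final step is Polyak's. Our contribution is the direct route and the stronger statement it yields.

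Section 2 proves the main theorem, and Section 3 treats the sufficient descent theorem [5, Theorem 3]. We do not discuss the merely convex case [5, Theorem 2].

Inner products and norms are Euclidean, $B$ is the closed unit ball, and $\nabla_l f$ is the gradient with respect to block $l$. By $f\in C_L^1(\Re^n)$ we mean that $\nabla f$ is $L$-Lipschitz. Strong convexity with modulus $\theta>0$ means that $\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\theta\|u-v\|^2$ for all $u,v$. A sequence that terminates is continued by repeating its last point.

The only preliminary we need is the textbook form of these two hypotheses.

**Lemma 1.** *If $f\in C_L^1(\Re^n)$ is strongly convex with modulus $\theta$, then for all $u,v$*

$$\frac\theta2\|u-v\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\frac L2\|u-v\|^2. \tag{7}$$

*The upper bound does not require convexity.*

**Proof:** The middle term equals $\int_0^1\langle\nabla f(v+s(u-v))-\nabla f(v),u-v\rangle\,ds$. The integrand is at least $\theta s\|u-v\|^2$ by strong convexity, and at most $Ls\|u-v\|^2$ by the Lipschitz condition. □

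In particular, $\theta\le L$, and such an $f$ is coercive and has exactly one stationary point, its minimizer $\bar x$.

## 2. PVD with approximately solved subproblems

**Theorem 1.** *Let $f\in C_L^1(\Re^n)$ be strongly convex with modulus $\theta>0$. Let $\{x^i\}$ be generated by Algorithm 1 with the directions (2), and put $\varepsilon_i:=\min_l\varepsilon_{i,l}$.*

*(a) If $\varepsilon_i\to0$, then $x^i\to\bar x$.*

*(b) If $\varepsilon_{i,l}\le\beta\|\nabla_l f(x^i)\|$ for all $i$ and $l$, where $0\le\beta<\sqrt{p\theta/L}$, then*

$$\|x^i-\bar x\|\le\left(\frac2\theta\big(f(x^0)-f(\bar x)\big)\right)^{1/2}\left(1-\frac\theta L+\frac{\beta^2}p\right)^{i/2}. \tag{8}$$

**Proof:** Fix an iteration $i$ and a processor $l$ with $\varepsilon_{i,l}=\varepsilon_i$. Write $y:=y^{i,l}$, $g:=\nabla f(x^i)$ and $z:=x^i-g/L$.

The coordinate vectors of block $l$ and the vectors $d_t^i$, $t\ne l$, each placed in its own block, are orthonormal. By (2) and (3), $z-y$ is a linear combination of them. Their inner products with $\nabla f(y)$ are the entries of the gradient in (4). Hence the Cauchy–Schwarz inequality gives

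$$\langle\nabla f(y),z-y\rangle\ge-\varepsilon_i\|z-y\|. \tag{9}$$

It follows that

$$f(y)-\frac{\varepsilon_i^2}{2\theta}\ \le\ f(y)-\varepsilon_i\|z-y\|+\frac\theta2\|z-y\|^2\ \le\ f(z)\ \le\ f(x^i)-\frac{\|g\|^2}{2L}. \tag{10}$$

The first inequality says that $(\theta\|z-y\|-\varepsilon_i)^2\ge0$. The second is the lower bound in (7) combined with (9). The third is the upper bound in (7).

Put $\Delta_i:=2\theta\big(f(x^i)-f(\bar x)\big)$. Inequality (9), and with it the first two inequalities of (10), also holds with $(x^i,\bar x,\|g\|)$ in place of $(y,z,\varepsilon_i)$. This gives the right half of

$$\theta^2\|x^i-\bar x\|^2\le\Delta_i\le\|g\|^2, \tag{11}$$

and the left half is (7) with $v=\bar x$. Since $f(x^{i+1})\le f(y)$, the chain (10) yields

$$\Delta_{i+1}\le\Delta_i-\frac\theta L\|g\|^2+\varepsilon_i^2. \tag{12}$$

(a) Let $\eta>0$. For all large $i$ we have $\varepsilon_i^2\le\eta\theta/L$, and then (11) and (12) give $\Delta_{i+1}-\eta\le(1-\theta/L)(\Delta_i-\eta)$. So $\limsup_i\Delta_i\le\eta$. Thus $\Delta_i\to0$, and $x^i\to\bar x$ by (11).

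(b) Here $p\varepsilon_i^2\le\sum_l\varepsilon_{i,l}^2\le\beta^2\|g\|^2$. As $\theta/L-\beta^2/p>0$, (11) and (12) give $\Delta_{i+1}\le(1-\theta/L+\beta^2/p)\Delta_i$. Iterating and using the left half of (11), we obtain (8). □

Theorem 1 contains [5, Theorem 1] in full. Summability of $\max_l\varepsilon_{i,l}^2$ implies $\varepsilon_i\to0$. For $\beta^2<\theta/L$, the bound (8) implies (6), because

$$\frac\theta L-\frac{\beta^2}p\ \ge\ \frac\theta L-\beta^2\ \ge\ \frac\theta L\left(\frac\theta L-\beta^2\right)=\frac{\theta(\theta-L\beta^2)}{L^2}.$$

The following remarks are not needed for the proof.

*Remark 1.* The subproblem enters only through the scalar inequality (9). The theorem therefore holds for any returned points that satisfy (9), even if they are far from optimal for their subproblems. For example, $y=z$ satisfies (9) with $\varepsilon_i=0$. This is why we need no smoothness constant, convexity modulus or optimality gap for $\psi_l^i$, which Lemmas 3–5 of [5] supply. Lemma 2 of [5], on sequences, is also unnecessary, since both parts follow from the same recursion.

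*Remark 2.* For Algorithm 1 as stated, the range of $\beta$ in (b) cannot be enlarged for any $p\ge1$ and $0<\theta\le L$. Take blocks $x_t=(a_t,b_t)\in\Re^2$ and

$$f(x)=\frac12\sum_{t=1}^p\left(La_t^2+\theta b_t^2\right).$$

Let every block of $x^0$ be $(1,0)$, so that $d_t^0=(1,0)$ and $\|\nabla_t f(x^0)\|=L$. Let processor $l$ choose $u=(0,\sqrt{pL/\theta})$ and $\mu_t=-1$ for $t\ne l$. Then

$$\|\nabla\psi_l^0(u,\mu)\|=\sqrt{pL\theta}=\sqrt{p\theta/L}\;\|\nabla_l f(x^0)\|,\qquad f(y^{0,l})=\frac{pL}2=f(x^0).$$

For $\beta\ge\sqrt{p\theta/L}$ these points pass the relative test, and (5) allows $x^1=x^0$. The algorithm may therefore remain at $x^0\ne\bar x$ forever.

*Remark 3.* Suppose that, instead of (2), the unit vectors $d_t^i$ satisfy $|\langle d_t^i,\nabla_t f(x^i)\rangle|\ge c\|\nabla_t f(x^i)\|$ for a fixed $c\in(0,1]$. Let $h$ be the projection of $g$ onto the span of the orthonormal vectors in the proof, and take $z:=x^i-h/L$. Then (9) still holds, and $\langle g,h\rangle=\|h\|^2\ge c^2\|g\|^2$. So (10) and Theorem 1 hold with $L/c^2$ in place of $L$.

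## 3. PVD with a descent test

For nonconvex $f$, Algorithm 3 of [5] runs a descent procedure on each subproblem, starting from $(x_l^i,0)$. Every sequence it produces fits the following scheme, with fixed $\gamma>0$ and $\lambda\in(0,1)$.

**Algorithm 2.** *Proceed as in Algorithm 1, replacing (4) and (5) by*

$$f(y^{i,l})\le f(x^i)-\gamma\|\nabla\psi_l^i(x_l^i,0)\|^2, \tag{13}$$

$$f(x^{i+1})\le\max_l f(y^{i,l})+\lambda\gamma\|\nabla f(x^i)\|^2. \tag{14}$$

Theorem 3 of [5] asserts part (a) below. It also asserts linear convergence of $f(x^i)$, $\nabla f(x^i)$ and the distance $d(x^i,X_s)$, when the iterates are bounded and accumulate in a set $X_s$ of local minimizers satisfying

$$f(x)-f([x]^+)\ge\rho\,d(x,X_s)^2\qquad\forall x\in X_s+\epsilon B \tag{15}$$

with $\epsilon>0$ and $\rho>L/2$. Here $[x]^+$ is a point of $X_s$ nearest to $x$, whose existence is part of the condition. Part (b) shows that this second assertion needs no rate analysis.

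**Theorem 2.** *Let $f\in C_L^1(\Re^n)$, and let $\{x^i\}$ be generated by Algorithm 2 with the directions (2).*

*(a) If $f$ is bounded below, then $\{f(x^i)\}$ converges, $\nabla f(x^i)\to0$, and all accumulation points of $\{x^i\}$ are stationary.*

*(b) If a nonempty set $X_s$ of stationary points satisfies (15) with $\epsilon>0$ and $\rho>L/2$, then $X_s=\Re^n$ and $f$ is constant. The algorithm then stops at $x^0$, and the linear rates hold trivially.*

**Proof:** (a) By (2), $\nabla\psi_l^i(x_l^i,0)$ consists of the block $\nabla_l f(x^i)$ and the numbers $\|\nabla_t f(x^i)\|$, $t\ne l$. Its norm is therefore $\|\nabla f(x^i)\|$, and (13) and (14) give

$$(1-\lambda)\gamma\|\nabla f(x^i)\|^2\le f(x^i)-f(x^{i+1}).$$

So $f(x^i)$ decreases to a finite limit and the gradients tend to zero. Accumulation points are stationary by continuity of $\nabla f$.

(b) Let $x\in X_s+\epsilon B$. Since $\nabla f([x]^+)=0$, condition (15) and the upper bound in (7) give $\rho\|x-[x]^+\|^2\le\frac L2\|x-[x]^+\|^2$. Hence $x=[x]^+\in X_s$. Thus $X_s+\epsilon B\subset X_s$, and repeating this inclusion gives $X_s=\Re^n$. So $\nabla f$ vanishes everywhere. □

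Part (b) concerns the restriction $\rho>L/2$ as printed in [5]. We make no claim about rates under (15) with smaller $\rho$.

## 4. Concluding remarks

For a strongly convex function with Lipschitz gradient, convergence of inexact PVD with the directions (2) rests on two facts. Every processor can reach the full gradient step, and its stopping test bounds the slope of $f$ toward that step. Using only these facts shortens the proof and strengthens the result. Vanishing tolerances replace square-summable ones, and the guaranteed fractional decrease of $f(x^i)-f(\bar x)$ improves by a factor of at least $L/\theta$. The admissible range of the relative tolerance becomes $\beta<\sqrt{p\theta/L}$, which is best possible under the synchronization rule (5). We do not claim that the rate (8) is optimal.
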